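\documentclass{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\UU{\mathcal{U}}
\def\tphi{\tilde{\phi}}
\def\xh{\hat{x}}
\def\one{\mathbf{1}}
\def\tr{\operatorname{tr}}
\def\Nys{Nystr\"{o}m }
\def\bproof{\noindent{\bf Proof}:~}
\def\eproof{\hfill$\Box$\medskip}

\begin{document}

\title{Feature uncertainty bounds of optimal order\\ for robust nonlinear SVM classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how tightly a bounded input uncertainty can be enclosed once it is mapped by Random Fourier Features or by the \Nys method. Let $\rho$ be the radius of the uncertainty divided by the width of the Gaussian kernel. The bounds $\|R\Delta\phi\|\le\Gamma$ of Couellan and Jan, like the feature space balls used since, overestimate the robust hinge loss by a term of order $\rho$. For ellipsoidal uncertainties, we give an explicit matrix $R$ that reduces this term to order $\rho^{5/3}$. We prove that $5/3$ is the best exponent for bounds of this form, and we determine the leading constant of the best ellipsoid. We then determine the best exponent for conic schemes of polynomial size. It is $2$ for second order cone schemes. For semidefinite schemes it is $3$ under Euclidean uncertainty and $2$ under every other $L_p$ uncertainty. These limits need no complexity assumption.
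\end{abstract}

\section{Introduction}

\noindent Training data are often known only up to an error whose size, but not whose distribution, can be estimated. The worst case robust Support Vector Machine (SVM) then asks that a whole uncertainty set around each sample be classified correctly. For linear classifiers this requirement has an exact and tractable reformulation~\cite{BEN,TG}. For kernel classifiers, the feature map bends the uncertainty set, and its image has to be replaced by a larger convex set. Whatever is added in this step makes the classifier guard against perturbations that cannot occur.

\medskip\noindent Couellan and Jan~\cite[Propositions 4.1 and 4.2]{CJ} obtained such sets for Random Fourier Features (RFF)~\cite{RR} and for the \Nys method~\cite{WS}. Their bounds on the feature perturbation $\Delta\phi$ read
\begin{equation}\label{form}
\|R\,\Delta\phi\|_{\bar p}\le\Gamma ,
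\end{equation}
where the square matrix $R$ does not depend on the level of noise. Balls of the feature space are used in~\cite{XCM} and, more recently, by Maggioni and Spinelli~\cite{MS} and by Ribeiro et al.~\cite{Rib}. All these sets have a fixed shape. We will see that they therefore err at first order in the relative radius $\rho$ of the uncertainty, which is the order of the effect to be modelled. Yadav et al.~\cite{Yad} point out this conservatism and linearize the classifier instead, which leaves a second order remainder.

\medskip\noindent Here we determine how small the error can be made. For ellipsoidal uncertainties we obtain the following estimates. They hold for all \Nys features, and for RFF with constants that tend to the same values as the number of features grows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
scheme & error at most & exponent optimal among\\ \hline
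one ellipsoid & $\frac12 3^{1/3}\rho^{5/3}+\sqrt3\rho^2$ & all bounds (\ref{form})\\
sum of two norms & $\sqrt3\,\rho^2$ & second order cone schemes\\
trust region & $\sqrt{5/3}\,\rho^3$ & semidefinite schemes
\end{tabular}
\end{center}
In the last two lines the comparison is with all schemes of polynomial size. The constant $\frac12 3^{1/3}$ is optimal for ellipsoids centered at the nominal feature. For $L_p$ uncertainties with $p\neq2$, semidefinite schemes cannot improve the exponent $2$.

\medskip\noindent Several ingredients are classical. The second line is a linearization together with its remainder, and only its optimality is new. Ellipsoids that contain a sum of ellipsoids go back to Schweppe~\cite{Sch}, see also~\cite{DWP}, and were applied to linearization errors in~\cite{SC}. Our contribution is the choice of weights that gives the exponent $5/3$, and the matching lower bound. The third line uses the exact semidefinite description of quadratic images of a ball~\cite{BEN}; quadratic models of the uncertainty also appear in~\cite{LU}. The closest earlier limitation that we know of is due to Kreinovich~\cite{Kre}: computing the range of a function on a box of width $\varepsilon$ with accuracy $c\varepsilon^2$ is NP-hard for small $c$. Our limits on conic schemes are reductions to theorems of~\cite{BFPS} and~\cite{LRS}.

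\section{Notations}

Throughout the paper:
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix;
\item $B_p$ is the unit $L_p$ ball of the input space $\RR^n$, and $B$ is the Euclidean unit ball of the feature space $\RR^D$;
\item $q$ and $\bar q$ are the conjugate exponents of $p,\bar p\in[1,\infty]$;
\item $\Sigma^{1/2}$ is an invertible matrix with $\Sigma^{1/2}(\Sigma^{1/2})^\top=\Sigma$;
\item $k_\sigma(x,x')=\exp(-\|x-x'\|^2/(2\sigma^2))$ is the Gaussian kernel;
\item $h_K(\zeta)=\max_{z\in K}\langle\zeta,z\rangle$ is the support function of a compact set $K$;
\item $\|f\|_*$ is the sum of the absolute values of the coefficients of a polynomial~$f$.
\end{itemize}

\section{Robust nonlinear SVM models: preliminaries}

\noindent Let $(x_i,y_i)\in\RR^n\times\{-1,1\}$, $i=1,\dots,L$, be the training set and let $\tphi:\RR^n\to\RR^D$ be a smooth feature map. Each sample is subject to a perturbation with $\|\Sigma_i^{-1/2}\Delta x_i\|_p\le\gamma_i$, where $\gamma_i>0$. The possible feature perturbations form the set
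$$
\UU_i=\Phi_i(B_p),\qquad \Phi_i(u)=\tphi(x_i+\gamma_i\Sigma_i^{1/2}u)-\tphi(x_i).
$$
We call \emph{bounding set} any compact convex set $K_i\supset\UU_i$. Bounding sets give the convex training problem
\begin{equation}\label{svm}
\min_{\zeta,b}\ \frac\lambda2\|\zeta\|^2+\sum_{i=1}^L\max\Big\{0,\,1-y_i(\langle\zeta,\tphi(x_i)\rangle+b)+h_{K_i}(-y_i\zeta)\Big\}.
\end{equation}
The exact robust objective $F$ is obtained with $h_{\UU_i}$ in place of $h_{K_i}$. A bound (\ref{form}) with $R\in\RR^{D\times D}$ invertible corresponds to $h_K(\zeta)=\Gamma\|R^{-\top}\zeta\|_{\bar q}$.

\subsection*{Measuring conservatism}

The \emph{excess} of a bounding set is
$$
e(K_i)=\max_{\|\zeta\|\le1}\big(h_{K_i}(\zeta)-h_{\UU_i}(\zeta)\big),
$$
that is, its Hausdorff distance to the convex hull of $\UU_i$. The objective of (\ref{svm}) lies between $F$ and $F+\|\zeta\|\sum_ie(K_i)$. If $(\hat\zeta,\hat b)$ solves (\ref{svm}) and $(\zeta^*,b^*)$ minimizes $F$, strong convexity in $\zeta$ therefore gives
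$$
\frac\lambda2\|\hat\zeta-\zeta^*\|^2\le F(\hat\zeta,\hat b)-F(\zeta^*,b^*)\le\|\zeta^*\|\sum_{i=1}^Le(K_i).
$$
The excess thus controls both the loss and the trained classifier. From now on we treat one sample and drop the index $i$.

\subsection*{Expansion of the feature perturbation}

The relative radius of the uncertainty is
$$
\rho=\frac\gamma\sigma\max_{u\in B_p}\|\Sigma^{1/2}u\|.
$$
Let $\mu_1,\dots,\mu_4$ be positive numbers such that
\begin{equation}\label{mu}
\Big\|\frac{d^k}{dt^k}\tphi(x+t\sigma v)\Big\|\le\mu_k\|v\|^k\qquad\mbox{for all }x,v\in\RR^n,\ t\in\RR .
\end{equation}
We write $\Pi_k$ for the Taylor polynomial of degree $k$ of $\Phi$ at $0$. Thus $\Pi_1(u)=Ju$ and $\Pi_2(u)=Ju+\frac12H(uu^\top)$, where $J$ is the Jacobian matrix and $H(U)=\sum_{j,l}U_{jl}\,\partial_j\partial_l\Phi(0)$. Taylor's formula gives, for $u\in B_p$,
\begin{equation}\label{taylor}
\|Ju\|\le\mu_1\rho,\qquad \|\Phi(u)-\Pi_{k-1}(u)\|\le\delta_k:=\frac{\mu_k\rho^k}{k!}.
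\end{equation}

\section{Bounding schemes of higher order}

\noindent The set $\UU$ has width of order $\rho$ along the range of $J$, but only of order $\rho^2$ across it. An ellipsoid cannot follow both scales: if it is made too thin, it must be made much longer in order to reach the rim of $\UU$. The exponent $5/3$ in the next result comes from balancing these two errors.

\begin{theorem}\label{main}
Assume (\ref{mu}). The following holds for every $\rho>0$.
\begin{enumerate}
\item[(i)] Let $p=2$, $\varepsilon=\frac12(\mu_1\mu_2^2)^{1/3}\rho^{5/3}+\frac12\mu_2\rho^2$ and
$$
R=\Big[\Big(1+\frac{2\varepsilon}{\mu_1\rho}\Big)JJ^\top+\varepsilon^2I\Big]^{-1/2}.
$$
Then $\|R\Delta\phi\|\le1$ for all $\Delta\phi\in\UU$, and $K_1=\{z:\|Rz\|\le1\}$ satisfies
$$
e(K_1)\le\tfrac12(\mu_1\mu_2^2)^{1/3}\rho^{5/3}+\mu_2\rho^2 .
$$
\item[(ii)] For every $p$, $K_2=JB_p+\delta_2B$ is a bounding set and $e(K_2)\le\mu_2\rho^2$.
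\item[(iii)] Let $p=2$. Then
$$
K_3=\Big\{Ju+\tfrac12H(U):\ \begin{pmatrix}1&u^\top\\u&U\end{pmatrix}\succeq0,\ \tr U\le1\Big\}+\delta_3B
$$
is a bounding set and $e(K_3)\le\mu_3\rho^3/3$.
\end{enumerate}
\end{theorem}

\bproof
Let $\|\zeta\|=1$. By (\ref{taylor}),
\begin{equation}\label{first}
\big|\,h_\UU(\zeta)-\|J^\top\zeta\|_q\,\big|\le\delta_2 .
\end{equation}
Since $h_{K_2}(\zeta)=\|J^\top\zeta\|_q+\delta_2$, this proves (ii).

For (i), put $s=\mu_1\rho$ and $t=\|J^\top\zeta\|\le s$. We have $h_{K_1}(\zeta)^2=t^2+2\varepsilon t^2/s+\varepsilon^2\le(t+\varepsilon)^2$. On the other hand, minimizing over $t$,
$$
h_{K_1}(\zeta)^2-(t+\delta_2)^2=\frac{2\varepsilon}{s}t^2-2\delta_2t+\varepsilon^2-\delta_2^2\ \ge\ \varepsilon^2-\delta_2^2-\frac{s\delta_2^2}{2\varepsilon}.
$$
The right hand side is nonnegative because $\varepsilon(\varepsilon^2-\delta_2^2)\ge(\varepsilon-\delta_2)^3=s\delta_2^2/2$. With (\ref{first}) we obtain $h_\UU(\zeta)\le h_{K_1}(\zeta)\le h_\UU(\zeta)+\varepsilon+\delta_2$, which is (i).

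For (iii), we recall why the pairs $(u,U)$ with $U\succeq uu^\top$ and $\tr U\le1$ form the convex hull of $\{(u,uu^\top):\|u\|\le1\}$. One inclusion is clear. For the other, $U-uu^\top$ is a convex combination of matrices $vv^\top$ having the same trace as itself, so we may assume $U=uu^\top+vv^\top$ with $v\neq0$. The equation $\|u+tv\|^2=\tr U$ has two real roots with product $-1$. A centered random variable $t$ supported on these roots has variance $1$. Hence $u+tv$ lies in $B_2$, has mean $u$ and has second moment $U$.

It follows that $K_3$ is the convex hull of $\Pi_2(B_2)$ enlarged by $\delta_3B$. By (\ref{taylor}), it contains $\UU$ and its excess is at most $2\delta_3$.
\eproof

\noindent The corresponding terms in (\ref{svm}) are
\begin{align*}
h_{K_1}(\zeta)&=\Big[\Big(1+\frac{2\varepsilon}{\mu_1\rho}\Big)\|J^\top\zeta\|^2+\varepsilon^2\|\zeta\|^2\Big]^{1/2},\\
h_{K_2}(\zeta)&=\|J^\top\zeta\|_q+\delta_2\|\zeta\|,\\
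h_{K_3}(\zeta)&=\max_{\|u\|\le1}\langle\zeta,\Pi_2(u)\rangle+\delta_3\|\zeta\|.
\end{align*}
Stochastic subgradient methods therefore remain applicable. The first two terms require one product with $J^\top$ and one with $J$, and $R$ is never formed. The third requires a trust region subproblem in dimension $n$. If $u^*$ solves it and $\zeta\ne0$, then $\Pi_2(u^*)+\delta_3\zeta/\|\zeta\|$ is a subgradient.

The gain is for small $\rho$, which is also the regime advocated in~\cite[Section 5]{CJ}. For larger radii one may intersect $K_j$ with any other bounding set, since this cannot increase the excess. It remains to compute the constants $\mu_k$.

\subsection{Higher order bounds via Random Fourier Features}

\noindent Let $N=D/2$, let $g_1,\dots,g_N$ be independent standard Gaussian vectors of $\RR^n$, and let $G$ be the matrix with rows $g_j^\top$. The $j$-th block of the RFF map is
$$
\tphi(x)_j=N^{-1/2}\big(\cos(g_j^\top x/\sigma),\ \sin(g_j^\top x/\sigma)\big).
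$$
As in~\cite{CJ}, we rotate this block by the angle $-g_j^\top x/\sigma$. In the new orthonormal coordinates,
\begin{equation}\label{rot}
\big(\tphi(x+\sigma v)-\tphi(x)\big)_j=N^{-1/2}\big(\cos(g_j^\top v)-1,\ \sin(g_j^\top v)\big).
\end{equation}
With $v=\gamma\Sigma^{1/2}u/\sigma$, the blocks of $Ju$ and of $H(uu^\top)$ are $N^{-1/2}(0,\,g_j^\top v)$ and $N^{-1/2}(-(g_j^\top v)^2,\,0)$.

\begin{proposition}\label{rff}
Let $k\ge1$ and $t>0$. With probability at least $1-e^{-t^2/2}$, inequality (\ref{mu}) holds with
$$
\mu_k=\Big(\big((2k-1)!!\big)^{1/(2k)}+\frac{\sqrt n+t}{N^{1/(2k)}}\Big)^k .
$$
For every draw, it also holds with $\mu_k=N^{-1/2}\|G\|\max_j\|g_j\|^{k-1}$.
\end{proposition}

\bproof
By (\ref{rot}), the left hand side of (\ref{mu}) equals $N^{-1/2}\|Gv\|_{2k}^k$. The second statement follows at once. For the first, let
$$
Z=\max_{\|v\|=1}\|Gv\|_{2k}=\max_{v,w}w^\top Gv,
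$$
where $w$ ranges over the unit ball of the dual norm, so that $\|w\|\le1$. We use the Chevet--Gordon comparison~\cite{Gor}. Let $g\in\RR^n$ and $g'\in\RR^N$ be independent standard Gaussian vectors. Between $(v,w)$ and $(v',w')$, the increment of $g^\top v+g'^\top w$ has a variance exceeding that of the increment of $w^\top Gv$ by $2(1-v^\top v')(1-w^\top w')\ge0$. The Sudakov--Fernique inequality gives
$$
\EE Z\le\EE\|g\|+\EE\|g'\|_{2k}\le\sqrt n+\big(N(2k-1)!!\big)^{1/(2k)}.
$$
As $Z$ is a $1$-Lipschitz function of $G$, we have $Z\le\EE Z+t$ with probability at least $1-e^{-t^2/2}$.
\eproof

\noindent This event does not depend on the sample. The constant $\mu_k$ is bounded independently of the dimension when $N\ge(\sqrt n+t)^{2k}$, and it tends to $\sqrt{(2k-1)!!}$ as $N\to\infty$. For comparison, when $p=\bar p=2$ and $\Sigma=I$, the bound of~\cite{CJ} is a ball of squared radius $N^{-1}\sum_j\min(4,\rho^2\|g_j\|^2)$. Its radius is about $\sqrt n\rho$ for small~$\rho$.

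\subsection{Higher order bounds via the \Nys method}

\noindent Let $\xh_1,\dots,\xh_m$ be the landmarks. Write their kernel matrix as $\hat U\Lambda\hat U^\top$, where $\Lambda$ holds its $D$ positive eigenvalues and $\hat U^\top\hat U=I$. The feature map is $\tphi(x)=\Lambda^{-1/2}\hat U^\top(k_\sigma(x,\xh_j))_{j}$. With $\hat v_j=(\xh_j-x)/\sigma$, both $J$ and $H$ are read from
\begin{equation}\label{nysexp}
k_\sigma(x+\sigma v,\xh_j)=k_\sigma(x,\xh_j)\,e^{-\|v\|^2/2}\,e^{v^\top\hat v_j}.
\end{equation}

\begin{proposition}\label{nys}
For every choice of landmarks, (\ref{mu}) holds with $\mu_k=\sqrt{(2k-1)!!}$. In particular $\mu_1=1$, $\mu_2=\sqrt3$ and $\mu_3=\sqrt{15}$.
\end{proposition}

\bproof
Let $g$ be a standard Gaussian vector and regard $\phi(x)=(\cos(g^\top x/\sigma),\sin(g^\top x/\sigma))$ as an element of $L^2$. Then $\langle\phi(x),\phi(x')\rangle=k_\sigma(x,x')$. The vectors $e_l=\Lambda_{ll}^{-1/2}\sum_j\hat U_{jl}\phi(\xh_j)$ are orthonormal and $\tphi(x)_l=\langle e_l,\phi(x)\rangle$. By Bessel's inequality, the square of the left hand side of (\ref{mu}) is at most $\EE(g^\top v)^{2k}=(2k-1)!!\,\|v\|^{2k}$.
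\eproof

\noindent These constants depend neither on $n$, nor on $m$, nor on the conditioning of the kernel matrix. As an example, take $p=2$, $\rho=0.1$ and $D>n$. The usual ball has the kernel distance $(2-2e^{-\rho^2/2})^{1/2}$ as its radius. By (\ref{first}) with $J^\top\zeta=0$, its excess is at least $0.091$. The excesses of $K_1$, $K_2$ and $K_3$ are at most $0.033$, $0.018$ and $0.0013$.

\section{On the optimality of the bounding schemes}

\subsection{Bounds given by a single norm}

\noindent In this subsection $p=2$ and $n\ge2$. We fix $\tphi$, $x$ and $\Sigma$ and let $\gamma$, which is proportional to $\rho$, tend to $0$. Implied constants may depend on these data and on $\bar p$. Let $\gamma^2\nu(u)$ be the component of $H(uu^\top)$ orthogonal to the range of $J$, and let $S=(J^\top J)^{1/2}/\gamma$. Neither $\nu$ nor $S$ depends on $\gamma$. We assume that
\begin{equation}\label{nondeg}
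J\mbox{ has rank }n\quad\mbox{and}\quad\nu\not\equiv0 .
\end{equation}
For RFF, (\ref{rot}) shows that this holds almost surely when $D\ge2n$. For the \Nys method, it holds when no nonzero polynomial of degree at most $2$ vanishes at all the landmarks. Indeed, the Taylor polynomials of degree $2$ of the functions (\ref{nysexp}) then span all polynomials of degree at most $2$.

Let $t^*$ be the least number $t$ for which some symmetric matrix $X$ satisfies
\begin{equation}\label{tstar}
\|\nu(u)\|^2\le u^\top Xu\le t\,\|S^{-1}u\|\qquad\mbox{whenever }\|u\|=1 .
\end{equation}
It exists by compactness and is positive by (\ref{nondeg}).

\begin{proposition}\label{single}
Assume (\ref{nondeg}). Let $e_{\bar p}(\gamma)$ be the infimum of the excess over all bounding sets $\{z:\|Rz\|_{\bar p}\le\Gamma\}$ with $R\in\RR^{D\times D}$ invertible. As $\gamma\to0$:
\begin{enumerate}
\item[(a)] if $R$ is kept fixed, every such bounding set has excess $\Omega(\gamma)$;
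\item[(b)] if $\bar p=1$ or $\bar p>2$, then $e_{\bar p}(\gamma)=\Omega(\gamma)$;
\item[(c)] if $1<\bar p\le2$, then $e_{\bar p}(\gamma)=\Omega(\gamma^{5/3})$;
\item[(d)] $e_2(\gamma)=\frac12(t^*)^{1/3}\gamma^{5/3}+O(\gamma^2)$.
\end{enumerate}
\end{proposition}

\bproof
Let $K$ be such a bounding set. Write $e=e(K)$, $\|z\|_K=\|Rz\|_{\bar p}/\Gamma$ and $\delta=\delta_2=O(\gamma^2)$.

(a) Since $J\neq0$, the inclusion $\UU\subset K$ forces $\Gamma=\Omega(\gamma)$. By (\ref{nondeg}) there is a unit vector $\zeta$ with $J^\top\zeta=0$. It satisfies $h_K(\zeta)=\Omega(\gamma)$ and $h_\UU(\zeta)\le\delta$.

For the other statements, put $\zeta_u=J(J^\top J)^{-1}u$. Then $J^\top\zeta_u=u$ and $\ell:=\|\zeta_u\|=\|S^{-1}u\|/\gamma$. For $\|u\|=1$, (\ref{first}) gives
\begin{equation}\label{hz}
1-\delta\ell\le h_K(\zeta_u)\le1+(e+\delta)\ell,\qquad\mbox{where }\delta\ell=O(\gamma).
\end{equation}

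(b) We have $h_K(\zeta_u)=\|Mu\|_{\bar q}$ for a $D\times n$ matrix $M$. Suppose that $e/\gamma\to0$ along a sequence. By (\ref{hz}) the matrices $M$ have a limit point, still denoted $M$, with $\|Mu\|_{\bar q}=\|u\|$ for all $u$. This is impossible for $\bar q=\infty$, as the Euclidean ball is not a polytope. For $1\le\bar q<2$, take a nonzero row $r^\top$ of $M$ and a unit vector $u\perp r$, and put $\varphi(t)=\|M(u+tr)\|_{\bar q}^{\bar q}$. Every row contributes a convex function to $\varphi$, so
$$
\varphi(t)+\varphi(-t)-2\varphi(0)\ge2|t|^{\bar q}\|r\|^{2\bar q}.
$$
But $\varphi(t)=\|u+tr\|^{\bar q}$, so the left hand side is $O(t^2)$, a contradiction.

(c) We use the inequality of~\cite{BCL}, valid for $1<\bar p\le2$:
$$
\|a\|_{\bar p}^2+(\bar p-1)\|b\|_{\bar p}^2\le\tfrac12\big(\|a+b\|_{\bar p}^2+\|a-b\|_{\bar p}^2\big).
$$
For $\|u\|=1$, let $w_\pm=(\Phi(u)\pm\Phi(-u))/2$. Both $w_-+w_+=\Phi(u)$ and $w_--w_+=-\Phi(-u)$ belong to $K$. Hence $\|w_-\|_K^2+(\bar p-1)\|w_+\|_K^2\le1$.

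We bound both norms from below with $\|z\|_K\ge\langle\zeta,z\rangle/h_K(\zeta)$. For $w_-$ we take $\zeta=\zeta_u$, for which $\langle\zeta_u,w_-\rangle\ge1-\delta\ell$. The component of $w_+$ orthogonal to the range of $J$ has length
$$
\beta=\tfrac12\gamma^2\|\nu(u)\|+O(\gamma^3).
$$
If $\beta>0$, its direction $\zeta$ satisfies $h_K(\zeta)\le e+\delta$. In all cases we obtain
\begin{equation}\label{key}
\frac{(1-\delta\ell)^2}{h_K(\zeta_u)^2}+(\bar p-1)\frac{\beta^2}{(e+\delta)^2}\le1 .
\end{equation}
By (\ref{hz}) the first term is at least $1-2(e+2\delta)\ell$. Therefore $(e+2\delta)^3\ge(\bar p-1)\beta^2/(2\ell)$. This is $\Omega(\gamma^5)$ if we choose $u$ with $\nu(u)\neq0$.

(d) We start with the lower bound, for which we may assume $e=O(\gamma^{5/3})$. Since $\bar p=2$, the function $Y(u)=h_K(\zeta_u)^2-\|u\|^2$ is a quadratic form. By (\ref{key}) we have $\beta\le e+\delta$ and $h_K(\zeta_u)^2\ge(1-\delta\ell)^2(1+\beta^2/(e+\delta)^2)$. Together with (\ref{hz}) this gives, uniformly on the unit sphere,
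$$
\frac{\beta^2}{(e+\delta)^2}-O(\gamma)\le Y(u)\le\frac{2e}{\gamma}\|S^{-1}u\|+O(\gamma).
$$
Multiply $Y$ by $4(e+\delta)^2/\gamma^4=O(\gamma^{-2/3})$ and add $C\gamma^{1/3}\|u\|^2$ with a large constant $C$. The resulting form satisfies (\ref{tstar}) with $t=8(e+\delta)^3/\gamma^5+O(\gamma^{1/3})$. As $t\ge t^*$, we get $e\ge\frac12(t^*)^{1/3}\gamma^{5/3}-O(\gamma^2)$.

For the upper bound, let $X\succeq0$ attain $t^*$. Put $\varepsilon=\frac12(t^*\gamma^5)^{1/3}$ and $\theta=\gamma^4/(4\varepsilon^2)=O(\gamma^{2/3})$, and consider the ellipsoid
$$
E=\big\{Jv+z:\ J^\top z=0,\ \ v^\top(I+\theta X)^{-1}v+\|z\|^2/\varepsilon^2\le1\big\}.
$$
For $\|u\|\le1$ we have $\Phi(u)=Jv+z$ with $v=u+O(\gamma)$ and $z=\frac12\gamma^2\nu(u)+O(\gamma^3)$. At this point the form defining $E$ equals
$$
\|u\|^2-\theta u^\top Xu+\theta\|\nu(u)\|^2+O(\gamma)\le1+O(\gamma),
$$
because $\|\nu(u)\|^2\le\|u\|^2u^\top Xu$. So $(1+O(\gamma))E$ is a bounding set.

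Now let $\|\zeta\|=1$ and $a=J^\top\zeta$. Then $\|S^{-1}a\|\le\gamma$, and (\ref{tstar}) gives $\theta a^\top Xa\le\theta t^*\gamma\|a\|=2\varepsilon\|a\|$. Thus
$$
h_E(\zeta)^2\le\|a\|^2+\theta a^\top Xa+\varepsilon^2\le(\|a\|+\varepsilon)^2 .
$$
By (\ref{first}), the dilated ellipsoid has excess at most $\varepsilon+O(\gamma^2)$.
\eproof

\noindent Statement (a) covers both schemes of~\cite{CJ}, and balls, however well their radius is computed. Statements (b) and (c) show that no bound (\ref{form}) has a better exponent than $K_1$.

The constant of $K_1$ is also sharp. Let $u$ be a leading right singular vector of $\Sigma^{1/2}$. For RFF, (\ref{rot}) and the law of large numbers give $\|S^{-1}u\|\to\gamma/\rho$ and $\|\nu(u)\|^2\to3(\rho/\gamma)^4$ as $D\to\infty$. By (\ref{tstar}), $\liminf t^*\gamma^5\ge3\rho^5$, while $\mu_1\mu_2^2\to3$. The same limits hold for the \Nys method when the landmarks run through a dense sequence of an open set. Indeed, $\phi$ is analytic, so the closed span of the $\phi(\xh_j)$ then contains every $\phi(x)$ and its derivatives.

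\subsection{Conic bounds of polynomial size}

\noindent A set has \emph{semidefinite size} at most $s$ if it is an affine image of an affine section of a product of positive semidefinite cones whose orders sum to $s$. The \emph{second order cone size} is defined in the same way, with Lorentz cones whose dimensions sum to $s$. The set $K_3$ has semidefinite size at most $n+D+3$. For fixed rational or infinite $p$, the set $K_2$ has second order cone size $O(n+D)$, see~\cite{BN}.

A lower bound requires features that are rich enough. Let $\kappa$ be the least number such that, for every multi-index with $1\le|\alpha|\le3$, some $\zeta_\alpha$ with $\|\zeta_\alpha\|\le\kappa$ satisfies
\begin{equation}\label{jet}
\langle\zeta_\alpha,\tphi(x+\sigma v)-\tphi(x)\rangle=v^\alpha+O(\|v\|^4).
\end{equation}
Consider a sequence of RFF or \Nys maps and of samples $x$, indexed by the dimension $n$. We call it \emph{regular} if $D,\kappa,\mu_4\le n^c$ for a constant $c$ and all large $n$.

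\begin{lemma}\label{regular}
We have $\kappa\le4n$ and $\mu_4\le11$ in both of the following cases: for RFF with $N\ge n^7$, with probability tending to $1$ as $n\to\infty$; for the \Nys method, with $\binom{n+3}3$ suitable landmarks.
\end{lemma}

\bproof
The bound on $\mu_4$ follows from Proposition~\ref{rff} with $t=\sqrt n$ and from Proposition~\ref{nys}. For each $\alpha$ we construct a vector of norm at most $\sqrt{2\alpha!}\le\sqrt{12}$ for which the left hand side of (\ref{jet}) is $v^\alpha e^{-\|v\|^2/2}+O(\|v\|^4)$. This is (\ref{jet}) if $|\alpha|\ge2$. If $|\alpha|=1$, we cancel the term $-v^\alpha\|v\|^2/2$ with $n$ vectors of degree $3$, and the norm stays below $\sqrt2+\frac n2\sqrt{12}\le4n$.

For RFF, let $(\mathrm{He}_\beta)_{|\beta|\le3}$ be the Hermite polynomials, normalized to be orthonormal. There are $O(n^3)$ of them and their fourth moments are bounded by an absolute constant. Their empirical Gram matrix at $g_1,\dots,g_N$ thus has expected squared Frobenius distance $O(n^6/N)$ to $I$. With probability tending to $1$ it dominates $I/2$. In that case there is $w\in\RR^N$ with $\|w\|\le\sqrt2$ and
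$$
N^{-1/2}\sum_jw_jf(g_j)=\EE[\mathrm{He}_\alpha(g)f(g)]\qquad\mbox{for all $f$ of degree at most }3 .
$$
Recall that $\EE[\mathrm{He}_\alpha(g)e^{\mathrm{i}g^\top v}]=\mathrm{i}^{|\alpha|}v^\alpha e^{-\|v\|^2/2}/\sqrt{\alpha!}$. It suffices to place $\pm\sqrt{\alpha!}\,w$ on the cosine coordinates of (\ref{rot}) if $|\alpha|=2$, and on the sine coordinates otherwise.

For the \Nys method, let $a_j$ run through the points of $\mathbb{N}^n$ whose coordinates sum to at most $3$, and take $\xh_j=x+t\sigma a_j$ with $t>0$. These points are unisolvent for polynomials of degree at most $3$. We can therefore choose $w$ with $\sum_jw_ja_j^\beta=\alpha!\,1_{\beta=\alpha}$ for $|\beta|\le3$. By (\ref{nysexp}), the function
$$
t^{-|\alpha|}e^{-\|v\|^2/2}\sum_jw_je^{tv^\top a_j}=v^\alpha e^{-\|v\|^2/2}+O(\|v\|^4)
$$
equals $\langle\zeta,\tphi(x+\sigma v)\rangle$ for a vector with
$$
\|\zeta\|^2=t^{-2|\alpha|}\sum_{j,l}w_jw_le^{t^2a_j^\top a_l}=\sum_\beta\frac{t^{2|\beta|-2|\alpha|}}{\beta!}\Big(\sum_jw_ja_j^\beta\Big)^2=\alpha!+O(t^2).
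$$
We conclude by taking $t$ small.
\eproof

\begin{proposition}\label{barrier}
Fix $p\in[1,\infty]$, and let $k_p=3$ if $p=2$ and $k_p=2$ otherwise. Take $\Sigma^{1/2}=I$ and a regular sequence of feature maps. There is a constant $A$ such that, for all radii $\rho=\rho_n\le n^{-A}$ and all bounding sets $K=K^{(n)}$:
\begin{enumerate}
\item[(a)] if $e(K)\le n^{-A}\rho^2$, the second order cone size of $K$ is $2^{\Omega(n)}$;
\item[(b)] if $e(K)\le n^{-A}\rho^{k_p}$, the semidefinite size of $K$ grows faster than every polynomial in $n$;
\item[(c)] if $e(K)\le n^{-A}\rho^{k_p}$ and $\rho\ge2^{-n}$, then Boolean circuits of polynomial size cannot evaluate $h_K$ at rational points with error at most $1/4$, unless $\mathrm{NP}\subset\mathrm{P/poly}$.
\end{enumerate}
\end{proposition}

\noindent The proof uses the following encoding of the discrete cube in $B_p$. Its case $p=2$ is a quantitative variant of an idea of Nesterov~\cite{Nes}.

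\begin{lemma}\label{cube}
Let $d\ge2$ and $n\ge d^2$. There are linear forms $\xi=(\xi_1,\dots,\xi_d)$ on $\RR^n$ and a polynomial $Z$ of degree at most $k_p$, with $\|\xi_i\|_*,\|Z\|_*\le d^{C(p)}$, such that:
\begin{enumerate}
\item[(i)] for each $z\in\{-1,1\}^d$ there is $u_z\in B_p$ with $\xi(u_z)=z$ and $Z(u_z)=0$;
\item[(ii)] for each symmetric $W\in[-1,1]^{d\times d}$, the polynomial $f_W=\xi^\top W\xi-Z$ satisfies $\max_{B_p}f_W\le\max_{z\in\{-1,1\}^d}z^\top Wz+2/d$.
\end{enumerate}
\end{lemma}

\bproof
Let $r$ be the distance from $\xi$ to $\{-1,1\}^d$, so that $r^2=\sum_i(|\xi_i|-1)^2\le\sum_i(\xi_i^2-1)^2$. It is enough to find $\xi$, the points $u_z$, and polynomials $P$ and $Q\ge0$ that vanish at the $u_z$, have degree at most $k_p$ and coefficient sums $d^{O(1)}$, and satisfy
\begin{equation}\label{PQ}
r^2\le P+\sqrt Q\qquad\mbox{on }B_p .
\end{equation}
Indeed, let $z$ be a vertex nearest to $\xi$ and let $T=d^4+d$. As $\|W\|\le d$,
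$$
\xi^\top W\xi-z^\top Wz\le2d^{3/2}r+dr^2\le\frac1d+Tr^2\le\frac2d+TP+dT^2Q ,
$$
and we take $Z=TP+dT^2Q$. In each case below we parametrize the first coordinates of $u$. The remaining ones are ignored, and are zero in $u_z$.

\smallskip\noindent\emph{Case $2<p\le\infty$.} The coordinates are $d^{-1/p}\xi$, and $Q=0$. For $p=\infty$, take $P=d-\|\xi\|^2$. For finite $p$, the function $(a^p-1-\frac p2(a^2-1))/(a-1)^2$ is positive on $[0,\infty)$, with limits $p(p-2)/2$ at $1$ and $+\infty$ at infinity. It is therefore at least some $c_p>0$. We sum over $a=|\xi_i|$ and use $\sum_i|\xi_i|^p\le d$. This gives (\ref{PQ}) with $P=p(d-\|\xi\|^2)/(2c_p)$.

\smallskip\noindent\emph{Case $p=1$.} The coordinates are $(t+\xi,t-\xi)/(2d)$ with $t\in\RR^d$, and $u_z$ has $t=\one=(1,\dots,1)$. On $B_1$ we have $\sum_i\max(|t_i|,|\xi_i|)\le d$. Hence $|\xi_i|\le d$ and $\sum_i(|\xi_i|-1)_+\le\sqrt d\,\|t-\one\|$. Consequently
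$$
r^2=d-\|\xi\|^2+2\sum_i|\xi_i|(|\xi_i|-1)\le d-\|\xi\|^2+2d^{3/2}\|t-\one\|,
$$
which has the form (\ref{PQ}).

\smallskip\noindent\emph{Case $1<p<2$.} The function $\Psi(\theta)=|1+\sqrt\theta|^p+|1-\sqrt\theta|^p$ is strictly increasing on $[0,\infty)$. On $[0,1]$ it equals $2\sum_l\binom p{2l}\theta^l$, a series with positive coefficients. With $\theta_0=1/(2d)$ and $c_p=2\binom p4$, it follows that $d(\Psi(\theta_0)-2)\le(2^p-2)/2$ and
\begin{equation}\label{psi}
\Psi(\theta)\ge\Psi(\theta_0)+\Psi'(\theta_0)(\theta-\theta_0)+c_p(\theta-\theta_0)^2\qquad(0\le\theta\le1).
\end{equation}
The coordinates are $(d\Psi(\theta_0))^{-1/p}(t+\sqrt{\theta_0}\,\xi,\ t-\sqrt{\theta_0}\,\xi)$, and $u_z$ has $t=\one$. On $B_p$ we have $|t_i|\le4d$ and $\sqrt{\theta_0}|\xi_i|\le4d$. Moving $t$ to $\one$ and using the mean value theorem, we get
$$
\sum_i\Psi(\theta_0\xi_i^2)\le d\Psi(\theta_0)+\Delta,\qquad\Delta=32d^{3/2}\|t-\one\|.
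$$
Put $P=\Psi'(\theta_0)(d-\|\xi\|^2)/(c_p\theta_0)$. Suppose first that $\Delta\le(2^p-2)/2$. Since $\Psi\ge2$, each term of the sum is then at most $2^p=\Psi(1)$, so $\theta_0\xi_i^2\le1$. Summing (\ref{psi}) yields $r^2\le P+\Delta/(c_p\theta_0^2)$. If instead $\Delta>(2^p-2)/2$, we use that $r^2-P\le d^{O(1)}$ on $B_p$. In both situations (\ref{PQ}) holds with $Q=d^{C}\|t-\one\|^2$ for a large constant $C$.

\smallskip\noindent\emph{Case $p=2$.} Let $d'=\binom d2$. The coordinates are $\sqrt{2/(3d)}\,\xi$ and $(w_{ij}/\sqrt{3d'})_{i<j}$, and $u_z$ has $w_{ij}=z_iz_j$. Put
$$
a=\frac{\|\xi\|^2}d,\qquad V=\frac{\sum_i(\xi_i^2-a)^2}{d(d-1)},\qquad\chi=\frac1{d'}\sum_{i<j}w_{ij}\xi_i\xi_j .
$$
We have $\sum_{i<j}\xi_i^2\xi_j^2=d'(a^2-V)$ and, on $B_2$, $\|w\|^2\le d'(3-2a)$. In particular $V\le a^2\le9/4$. The Cauchy--Schwarz inequality gives $\chi^2\le(3-2a)(a^2-V)$, that is,
$$
1-\chi^2\ge(a-1)^2(2a+1)+(3-2a)V\ge(a-1)^2+V/15 .
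$$
The last step is clear for $a\le5/4$, and for $a>5/4$ it follows from $2a(a-1)^2\ge5/32\ge V/15$. Hence
$$
r^2\le d(d-1)V+d(a-1)^2\le15d^2(1-\chi^2)\le30d^2(1-\chi).
$$
We take $P=30d^2(1-\chi)$ and $Q=0$.
\eproof

\noindent We also need three known results.
\begin{enumerate}
\item[(F1)] \emph{Factorization}~\cite{GPT}. Let $K$ be an affine image of an affine section of a product $\mathcal C$ of positive semidefinite cones. If the affine functions $\ell_a$ are nonnegative on $K$ and $z_b\in K$, then $\ell_a(z_b)=c_a+\langle X_a,Y_b\rangle$ with $c_a\ge0$ and $X_a,Y_b\in\mathcal C$. (Pass to the smallest face of $\mathcal C$ containing the section, so that Slater's condition holds, and apply conic duality to $\min_K\ell_a$.)
\item[(F2)] \emph{Razborov's lemma}, in the form of~\cite[Lemma 4]{BFPS}. There is $\beta>0$ such that, for large $n$, there are distributions $\mathbb P_0$ and $\mathbb P_1$ on pairs $a,b\in\{0,1\}^n$, supported on $a^\top b=0$ and on $a^\top b=1$ respectively, with $\frac12\mathbb P_0(\mathcal R)-\mathbb P_1(\mathcal R)\le2^{-\beta n}$ for every product set $\mathcal R$.
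\item[(F3)] \emph{Sums of squares}~\cite[Theorems 1.8 and 1.12]{LRS}. Let $l\ge3$ be odd, and let $\varphi\ge0$ be a function on $\{-1,1\}^l$ that is not a sum of squares of polynomials of degree less than $l/2$. Suppose that $\varphi(z_I)=\tr(X_IY_z)$ for all $z\in\{-1,1\}^d$ and all $l$-subsets $I$ of $\{1,\dots,d\}$, with positive semidefinite matrices of order $s$ and $d\ge2l$. Then $s\ge c_\varphi(d/\log d)^{(l-1)/4}$ with $c_\varphi>0$. By a theorem of Grigoriev, $\varphi_0(z)=(z_1+\dots+z_l)^2-1$ is such a function.
\end{enumerate}
Part (a) below reflects the known difficulty of approximating the semidefinite cone with small cones~\cite{BFPS,SP}, see also~\cite{FP}. We prove it directly in the form that we need.

\medskip\noindent{\bf Proof of Proposition~\ref{barrier}}:~Let $k=2$ in (a) and $k=k_p$ in (b) and (c). Put $\tau=\gamma/\sigma$, so that $\tau\le\rho\le\sqrt n\,\tau$. To a polynomial $f=\sum_\alpha f_\alpha u^\alpha$ of degree at most $k$ we associate
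$$
\zeta_f=\sum_{\alpha\neq0}f_\alpha\tau^{-|\alpha|}\zeta_\alpha,\qquad\mathcal L_f(z)=f(0)+\langle\zeta_f,z\rangle .
$$
By (\ref{jet}), $\mathcal L_f(\Pi_3(u))=f(u)$, and $\|\zeta_f\|\le\kappa\tau^{-k}\|f\|_*$. The set $K'=K+\delta_4B$ contains $\Pi_3(B_p)$, and its size exceeds that of $K$ by at most $D+1$. By (\ref{taylor}),
\begin{equation}\label{transfer}
\max_{K'}\mathcal L_f\le\max_{B_p}f+\eta\|f\|_*,\qquad\eta:=\kappa\tau^{-k}\big(e(K)+2\delta_4\big)\le2n^{2c+3/2-A}.
\end{equation}
The polynomials used below satisfy $\|f\|_*\le n^{C}$, with $C$ depending only on $p$. We choose $A$ so that $\eta\|f\|_*\le1/n$ for all of them.

\smallskip
(a) For $a\in\{0,1\}^n$, let $f_a(u)=-(1-na^\top u)^2$. By (\ref{transfer}), $\frac12-\mathcal L_{f_a}$ is nonnegative on $K'$. For $b\in\{0,1\}^n$ we have $b/n\in B_p$, and the value of this function at $\Pi_3(b/n)$ is
$$
M(a,b)=\tfrac12+(1-a^\top b)^2\le n^2 .
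$$
Let $s$ be the second order cone size of $K'$. A Lorentz cone of dimension $j$ can be represented with at most $j$ semidefinite blocks of order at most $2$. We apply (F1) and split each block into matrices of rank one. This writes $M$ as a sum of at most $4s+1$ terms $M'(a,b)=\langle X_a,Y_b\rangle^2\le n^2$ with $X_a,Y_b\in\RR^2$.

Consider one term. Take as a basis two vectors $Y_b$ with the largest absolute determinant, or the longest one if all are collinear. After this change of coordinates, and the dual change for the $X_a$, we have $\|Y_b\|_\infty\le1$ by Cramer's rule and $\|X_a\|_\infty\le n$. Cut the range of each of the four coordinates into $T$ equal intervals. The pairs $(a,b)$ fall into $T^4$ product sets, on each of which $M'$ varies by at most $16n^2/T$. With $T=\lceil2^{\beta n/5}\rceil$, (F2) gives
$$
\tfrac12\EE_0M'-\EE_1M'\le n^2T^42^{-\beta n}+16n^2/T\le32n^22^{-\beta n/5}.
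$$
Since $\frac12\EE_0M-\EE_1M=\frac14$, we conclude that $s=2^{\Omega(n)}$.

\smallskip
(b) Apply Lemma~\ref{cube} with $d=\lfloor\sqrt n\rfloor$ and fix an odd $l\ge3$. The sums of squares in (F3) form a closed cone, because the trace of a Gram matrix in an orthonormal basis is the mean of the function it represents. Hence $\varphi=\varphi_0+\theta$ lies outside this cone for some $\theta>0$.

For an $l$-subset $I$ with indicator vector $\one_I$, let $W=-\one_I\one_I^\top$. As $l$ is odd, $\max_zz^\top Wz=-1$. By Lemma~\ref{cube} and (\ref{transfer}), the function $\theta-1-\mathcal L_{f_W}$ is nonnegative on $K'$ as soon as $3/d\le\theta$. Its value at $\Pi_3(u_z)$ is $\varphi(z_I)$. By (F1) and (F3), the semidefinite size $s$ of $K'$ satisfies $s+1\ge c_\varphi(d/\log d)^{(l-1)/4}$. This proves (b), since $l$ is arbitrary.

\smallskip
(c) Let $-W$ be the adjacency matrix of a graph on $d$ vertices and let $f=f_W$. By (\ref{taylor}) and (\ref{transfer}), $f(0)+h_K(\zeta_f)$ is within $1/n$ of $\max_{B_p}f$. It is thus within $3/d$ of the integer $\max_zz^\top Wz$, which determines the maximum cut of the graph. The pair $(f(0),\zeta_f)$ is an affine function of $W$ whose coefficients depend only on $n$ and have magnitude $2^{O(n)}$. They can be stored in the circuit with $O(n)$ bits each. This precision suffices because $\|\tphi\|\le1$ and $e(K)\le1$, so that $h_K$ is $3$-Lipschitz. Circuits for $h_K$ would therefore give circuits of polynomial size for Max-Cut.
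\eproof

\noindent To read Proposition~\ref{barrier} in terms of exponents, suppose that a scheme guarantees an excess of at most $(nD)^C\rho^{k+\vartheta}$ for some $\vartheta>0$. We apply it to the features of Lemma~\ref{regular}, with $N=n^7$ for RFF, and with $\rho=n^{-A'}$ for a large constant $A'$. Its excess is then below $n^{-A}\rho^k$. Its size cannot be polynomial in $n$, $D$ and $1/\rho$ if it is a second order cone scheme and $k=2$, or if it is a semidefinite scheme and $k=k_p$.

These limits concern guarantees valid for all feature maps of the given type. They are witnessed by typical frequencies for RFF and by particular landmarks for the \Nys method, and they do not exclude better schemes in low dimension or with few features. In this sense $K_2$ has the best exponent for second order cone schemes, and for all tractable schemes when $p\neq2$, while $K_3$ has the best exponent when $p=2$.

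\end{document}
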